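# On the Conditional Independence Implication Problem: Stability up to One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The inference system $\mathcal A$ of Niepert, Van Gucht and Gyssens axiomatizes conditional independence (CI) implication when the antecedents are stable, that is, survive conditioning on any further variables. We determine how many variables can be exempted from this hypothesis. For each variable $w$, a finite system $\mathcal A_w$ and an equivalent lattice criterion are given. The system is (1) sound and complete when the antecedents omit no variable other than $w$, (2) complete for arbitrary antecedents, while deriving strictly less than $\mathcal A$, and (3) sound and complete when the antecedents are stable in all variables other than $w$. The result is optimal: with two exempted variables the implication problem is undecidable, and no effective sound and complete system exists.

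## 1 Introduction

Probabilistic models are commonly specified by assumptions of conditional independence, and one needs to know what else these assumptions force. For discrete probability measures this *implication problem* is undecidable (Li [10], Kühne and Yashfe [8]), so exact inference systems can exist only for special classes of antecedents. Niepert, Van Gucht and Gyssens [12] gave a finite system $\mathcal A$, characterized by inclusion of semi-lattices, that derives every valid implication. It is also sound for saturated statements and for the stable statements studied by Matúš [11] and by de Waal and van der Gaag [2].

Later work broadened the framework (Niepert et al. [14]) and showed that stable implication is coNP-complete (Niepert et al. [13]). For saturated antecedents, the semi-graphoid completeness theorem of Geiger and Pearl [3] was extended to arbitrary consequents (Gyssens et al. [4]), and approximate implications were obtained (Kenig and Suciu [7]). The probabilistic soundness results in this line of work all concern stable antecedents. Stability excludes a basic situation, in which two independent causes become dependent once a common effect is observed.

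In this paper we exempt one variable $w$ from stability. The antecedents may describe one stable structure before $w$ is observed, a different one afterwards, and independences involving $w$ itself. We give a finite system $\mathcal A_w$ that strengthens each of the three parts of the result of [12] (Theorem 5.2). We then show that a second variable cannot be exempted (Theorem 7.1). Undecidability arises already when a stable set is enlarged by two statements, each of which is stable in all variables but one.

The positive result replaces the single union of semi-lattices in [12] by three interacting unions. The density calculus of that paper no longer suffices for soundness, and we also need a consequence of a non-Shannon inequality of Zhang and Yeung [17]. The negative result, like those of [8, 10], reduces from the word problem for finite groups. The new difficulty is to perform the whole group computation with stable statements. The two exempted variables serve only to start it.

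## 2 CI Statements and System $\mathcal A_w$

Let $S$ be a finite set of variables. All probability measures have finite domains, of unrestricted size. Juxtaposition denotes union, and we do not distinguish a variable from its singleton.

**Definition 2.1.** A *CI statement* $I(A,B\mid C)$ is given by pairwise disjoint $A,B,C\subseteq S$. It is *saturated* if $ABC=S$. Its *extension* by a set $D\subseteq S-ABC$ is $I(A,B\mid CD)$. A measure *satisfies* the statement if $A$ and $B$ are independent given $C$. We write $\mathcal C\models c$ if every measure satisfying all of $\mathcal C$ satisfies $c$.

**Definition 2.2.** Let $W\subseteq S$. A set $\mathcal C$ of CI statements is *$W$-stable* if it implies every extension of each of its members by a set disjoint from $W$.

The saturated and the stable sets of [12] are $\emptyset$-stable. Until Section 7 we fix $w\in S$ and put $T=S-w$.

| Rule | Name |
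|---|---|
| $I(A,\emptyset\mid C)$ | **Triviality** |
| $I(A,B\mid C)\to I(B,A\mid C)$ | **Symmetry** |
| $I(A,BD\mid C)\to I(A,D\mid C)$ | **Decomposition** |
| $I(A,BD\mid C)\to I(A,B\mid CD)$ | **Weak union** |
| $I(A,B\mid CD)\wedge I(A,D\mid C)\to I(A,BD\mid C)$ | **Contraction** |
| $I(A,B\mid C)\to I(A,B\mid CD)$, provided $w\notin D$ | **Restricted strong union** |
| $I(A,B\mid C)\wedge I(D,E\mid AC)\wedge I(D,E\mid BC)\to I(D,E\mid C)$ | **Strong contraction** |
| $I(p,q\mid CJ')\wedge I(r,w\mid C)\wedge\bigwedge_{x\in pqr-ab}I(a,b\mid CJx)\to I(a,b\mid CJ)$ | **Transfer** |

Figure 1: System $\mathcal A_w$.

In *transfer*, $\{J,J'\}=\{\emptyset,\{w\}\}$, $C\subseteq T$, and $a,b,p,q,r\in T-C$. We require $a\ne b$ and $p\ne q$, and allow all other coincidences. Thus transfer abbreviates finitely many rules with at most five antecedents each.

The first five rules are the semi-graphoid rules, which hold in every measure. System $\mathcal A$ is obtained by dropping weak union, transfer, and the proviso $w\notin D$. We write $\vdash_w$ and $\vdash$ for derivability in $\mathcal A_w$ and $\mathcal A$. The following step comes from the proof of Theorem 3.8 in [12].

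**Lemma 2.3.** *Let $x,y,p,q\in S-K$ with $x\ne y$ and $p\ne q$. Then $I(x,y\mid K)$ is derivable in $\mathcal A_w$ from $I(p,q\mid K)$ and the statements $I(x,y\mid Kz)$, $z\in pq-xy$.*

*Proof.* If $pq=xy$, use symmetry. If the pairs are disjoint, use strong contraction. Otherwise we may assume $p=x$ and $q\neq y$. Contraction gives $I(x,yq\mid K)$, and decomposition finishes the derivation. □

## 3 Lattice-Theoretic Framework

We now characterize $\vdash_w$ by inclusions between families of subsets of $T$.

### 3.1 Semi-Lattices of Three Types

Write $[A,B]=\{U: A\subseteq U\subseteq B\}$.

**Definition 3.1.** The *basic* statements, their types, and their semi-lattices are as follows, where $A,B,C\subseteq T$.

| Type | Statement $c$ | $\mathcal L(c)$ |
|---|---|---|
| 0 | $I(A,B\mid C)$ | $[C,T]-([A,T]\cup[B,T])$ |
| 1 | $I(A,B\mid Cw)$ | $[C,T]-([A,T]\cup[B,T])$ |
| 2 | $I(A,w\mid C)$ | $[C,T]-[A,T]$ |

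Up to symmetry, every other statement has the form $I(A,Bw\mid C)$. Under the semi-graphoid rules this is equivalent to the pair $I(A,w\mid C)$, $I(A,B\mid Cw)$. Whenever we use semi-lattices, we therefore assume that all statements are basic.

**Definition 3.2.** Given $\mathcal C$, let $\mathcal L_i$ be the union of the semi-lattices of its statements of type $i$. Let $\mathcal M$ consist of all intersections of subsets of $T$ that lie outside $\mathcal L_0\cup\mathcal L_2$. Define
$$\mathcal K_0=\mathcal L_0\cup(\mathcal L_1\cap\mathcal L_2),\qquad \mathcal K_1=\mathcal L_1\cup(\mathcal L_0-\mathcal M),\qquad \mathcal K_2=\mathcal L_0\cup\mathcal L_2 .$$

The set $T$ lies in no $\mathcal L_i$, so $T\in\mathcal M$.

### 3.2 Derivability from Semi-Lattice Inclusion

**Proposition 3.3.** *If $c$ has type $i$ and $\mathcal L(c)\subseteq\mathcal K_i$, then $\mathcal C\vdash_w c$.*

*Proof.* Decomposition, symmetry and restricted strong union give the following, for suitable $p,q,r\in T-U$.

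- If $U\in\mathcal L_0$, then $\mathcal C\vdash_w I(p,q\mid U)$.
- If $U\in\mathcal L_1$, then $\mathcal C\vdash_w I(p,q\mid Uw)$.
- If $U\in\mathcal L_2$, then $\mathcal C\vdash_w I(r,w\mid U)$.

By repeated contraction and symmetry, any statement $I(X,Y\mid Z)$ follows from the statements $I(x,y\mid K)$ with $x\in X$, $y\in Y$ and $Z\subseteq K\subseteq XYZ-xy$. It suffices to derive these for $c$.

*Type 2.* Let $c=I(A,w\mid C)$ and $a\in A$. We derive $I(a,w\mid U)$ for all $U\in[C,T-a]$ by downward induction on $U$. Each such $U$ is in $\mathcal L(c)\subseteq\mathcal L_0\cup\mathcal L_2$, so some $I(p,q\mid U)$ or $I(r,w\mid U)$ is derivable. The induction hypothesis supplies the other premises of Lemma 2.3. When $U=T-a$, there are no other premises.

*Type 0.* Let $c=I(A,B\mid C)$, $a\in A$ and $b\in B$. We derive $I(a,b\mid U)$ for all $U\in[C,T-ab]$ in the same way. If $U\in\mathcal L_0$, apply Lemma 2.3. Otherwise $U\in\mathcal L_1\cap\mathcal L_2$, which gives $I(p,q\mid Uw)$ and $I(r,w\mid U)$. By the induction hypothesis, transfer applies with $J=\emptyset$.

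*Type 1.* Let $c=I(A,B\mid Cw)$, $a\in A$ and $b\in B$. We derive $I(a,b\mid Uw)$ for all $U\in[C,T-ab]$ by downward induction. If $U\in\mathcal L_1$, apply Lemma 2.3 with $K=Uw$.

Otherwise $U\in\mathcal L_0-\mathcal M$, so some $I(p,q\mid U)$ is derivable. The intersection of all members of $[U,T]-\mathcal K_2$ belongs to $\mathcal M$ and therefore contains some $r\notin U$. This means that $[U,T-r]\subseteq\mathcal K_2$. The case of type 2 now gives $I(r,w\mid U)$, and transfer applies with $J=\{w\}$. □

**Example 3.4.** Let $T=\{a,b,d\}$ and consider the $w$-stable set
$$\mathcal C=\{I(a,b\mid\emptyset),\ I(a,b\mid d),\ I(d,w\mid a),\ I(d,w\mid b),\ I(d,w\mid ab)\}.$$
Here $\mathcal L_0=\{\emptyset,d\}$, $\mathcal L_2=\{a,b,ab\}$, and $\mathcal L_1$ is empty. The semi-lattice $\{\emptyset,a,b,ab\}$ of $I(d,w\mid\emptyset)$ lies in $\mathcal K_2$, so this statement is derivable. Moreover $\mathcal M=\{d,ad,bd,abd\}$ and $\mathcal K_1=\{\emptyset\}$. Hence $I(a,b\mid w)$ fails the inclusion test, although $\mathcal A$ derives it.

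## 4 Soundness of $\mathcal A_w$

The last three rules of Figure 1 are not valid for ordinary satisfaction. We show that they preserve a stronger notion.

**Definition 4.1.** A measure $P$ *persistently satisfies* $c$ if $P(\cdot\mid\mathbf d)$ satisfies $c$ for every $D\subseteq T$ and every value $\mathbf d$ of $D$ with positive probability.

For fixed $D$, all these conditional measures satisfy $I(A,B\mid C)$ exactly when $P$ satisfies $I(A-D,B-D\mid CD)$. That statement follows by weak union from the extension of $c$ by $D-ABC$. Therefore $P$ persistently satisfies $c$ if and only if it satisfies all extensions of $c$ by subsets of $T$.

The next lemma is a consequence of the conditional inequality of Zhang and Yeung [17]; see also Kaced and Romashchenko [6]. We include a direct proof.

**Lemma 4.2.** *A measure satisfying $I(A,B\mid C)$, $I(A,B\mid CD)$, $I(D,E\mid AC)$ and $I(D,E\mid BC)$ satisfies $I(D,E\mid C)$.*

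*Proof.* By conditioning on a value of $C$, we may assume $C=\emptyset$. Let $f$ be a real function of $E$ with mean zero, and put $f_X=\mathbb E[f\mid X]$. The last two hypotheses give $f_{AD}=f_A$ and $f_{BD}=f_B$. Hence $f_D=\mathbb E[f_A\mid D]=\mathbb E[f_B\mid D]$. The first two hypotheses now give
$$\mathbb E[f_D^2]=\mathbb E\big[\mathbb E[f_A\mid D]\,\mathbb E[f_B\mid D]\big]=\mathbb E[f_Af_B]=\mathbb E[f_A]\,\mathbb E[f_B]=0 .$$
So $f_D=0$ for every such $f$, which says that $D$ and $E$ are independent. □

**Proposition 4.3.** *If $P$ persistently satisfies $\mathcal C$ and $\mathcal C\vdash_w c$, then $P$ persistently satisfies $c$.*

*Proof.* Persistent satisfaction passes from $P$ to each $P(\cdot\mid\mathbf d)$. It is thus enough to show, for each rule, that persistent satisfaction of the premises gives ordinary satisfaction of the conclusion. This is clear for the first six rules.

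For strong contraction, one of the disjoint sets $D,E$ omits $w$, say $D$. Persistence gives $I(A,B\mid CD)$, and Lemma 4.2 applies.

For transfer, consider real functions on $[C,T]$ and the commuting operators $\partial_x f(K)=f(Kx)-f(K)$, $x\in T$. Note that $\partial_xf(K)=0$ when $x\in K$. Let $h_J(K)=H(KJ)$, where $H$ is the entropy under $P$. For $a,b\notin K$, the statement $I(a,b\mid KJ)$ holds if and only if $\partial_a\partial_bh_J(K)=0$. The first two premises therefore give the identities
$$\partial_p\partial_qh_{J'}=0,\qquad \partial_rh_J=\partial_rh_{J'}$$
on $[C,T]$. It follows that $\partial_p\partial_q\partial_rh_J=0$. Put $g=\partial_a\partial_bh_J$, so that $\partial_p\partial_q\partial_rg=0$.

We have $g(K)=0$ whenever $K$ contains some $x\in pqr$. This is automatic if $x\in ab$, and otherwise follows from the persistent premise $I(a,b\mid CJx)$. Hence seven of the eight terms of $\partial_p\partial_q\partial_rg(C)$ vanish. The remaining term is $-g(C)$. Thus $g(C)=0$, which is the conclusion. □

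## 5 Completeness of $\mathcal A_w$

We next construct a counter-model for every failure of the inclusion test.

**Proposition 5.1.** *If $c$ has type $i$ and $\mathcal L(c)\not\subseteq\mathcal K_i$, then some measure persistently satisfies $\mathcal C$ and violates $c$.*

*Proof.* Choose $U\in\mathcal L(c)-\mathcal K_i$. Let $P_U$ be the measure on $T$ in which the variables in $U$ are constant and all others equal one fair bit $\beta$. It violates $I(A,B\mid C)$ exactly when $C\subseteq U$, $A\not\subseteq U$ and $B\not\subseteq U$. We use three measures on $S$.

(a) Extend $P_U$ by a constant $w$. This satisfies every statement of type 2. It violates a statement $c'$ of type 0 or 1 exactly when $U\in\mathcal L(c')$.

(b) Extend $P_U$ by $w=\beta$. This satisfies every statement of type 1. It violates a statement $c'$ of type 0 or 2 exactly when $U\in\mathcal L(c')$.

(c) Suppose $U=U_1\cap\dots\cap U_m$, with every $U_j\notin\mathcal L_0\cup\mathcal L_2$. Take independent fair bits $\beta_1,\dots,\beta_m$. Let each $t\in T$ be the tuple of those $\beta_j$ for which $t\notin U_j$, and let
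$$w=(\beta_1\oplus\beta_2,\dots,\beta_1\oplus\beta_m).$$
The marginal on $T$ is the independent product of the $P_{U_j}$, so it satisfies the antecedents of type 0. For an antecedent $I(A,w\mid C)$, every bit seen by $A$ is seen by $C$, because no $U_j$ is in $\mathcal L_2$. Thus $A$ is a function of $C$, and the antecedent holds. Given any value of $w$, the measure on $T$ is $P_U$ up to renaming values. So a statement $c'$ of type 1 is violated exactly when $U\in\mathcal L(c')$.

The choice among them depends on $i$.

- If $i=2$, then $U\notin\mathcal L_0\cup\mathcal L_2$, and we use (b).
- If $i=0$, then $U\notin\mathcal L_0$, and $U\notin\mathcal L_1$ or $U\notin\mathcal L_2$. We use (a) or (b), respectively.
- If $i=1$, then $U\notin\mathcal L_1$, and $U\notin\mathcal L_0$ or $U\in\mathcal M$. We use (a) or (c), respectively.

In each case $\mathcal C$ holds and $c$ fails. Adding to $\mathcal C$ all extensions of its members by subsets of $T$ leaves every $\mathcal L_j$ unchanged. Hence $\mathcal C$ holds persistently. □

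Propositions 3.3, 4.3 and 5.1 together give the main result.

**Theorem 5.2.** *Let $\mathcal C$ be a set of CI statements, $c$ a CI statement, and $w\in S$.*

1. *If every member of $\mathcal C$ mentions all variables except possibly $w$, then $\mathcal C\models c$ if and only if $\mathcal C\vdash_wc$.*
2. *For arbitrary $\mathcal C$, we have $\mathcal C\models c\ \Rightarrow\ \mathcal C\vdash_wc\ \Rightarrow\ \mathcal C\vdash c$. The second implication cannot be reversed when $|S|\ge3$.*
3. *If $\mathcal C$ is $w$-stable, then $\mathcal C\models c$ if and only if $\mathcal C\vdash_wc$.*

*Moreover, if $c$ has type $i$, then $\mathcal C\vdash_wc$ if and only if $\mathcal L(c)\subseteq\mathcal K_i$.*

*Proof.* The last assertion follows from Proposition 3.3 in one direction and from Propositions 4.3 and 5.1 in the other. If $\mathcal C\models c$, then the inclusion holds by Proposition 5.1, so $\mathcal C\vdash_wc$.

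Suppose $\mathcal C\nvdash c$. Theorem 3.8 of [12] states that $\vdash$ is equivalent to inclusion of the semi-lattices $[C,S]-([A,S]\cup[B,S])$. So some $U\subseteq S$ lies in this semi-lattice for $c$ and for no antecedent. The one-bit measure $P_U$, now taken on $S$, satisfies all extensions of all antecedents and violates $c$. Proposition 4.3 gives $\mathcal C\nvdash_wc$.

For strictness, note that $I(a,b\mid\emptyset)\vdash I(a,b\mid w)$. Let $a,b$ be independent fair bits, let $w=a\oplus b$, and let all other variables be constant. The first statement holds persistently and the second fails. This proves (2).

If $\mathcal C$ is $w$-stable, every measure satisfying it does so persistently. Proposition 4.3 and (2) then give (3). The sets in (1) are $w$-stable, since their members have no proper extensions by subsets of $T$. □

**Remark 5.3.** If $w$ occurs in no statement, then $\mathcal K_0=\mathcal L_0$ and we recover the criterion of [12]. In general, the theorem proves implications that are not consequences of submodularity, and so are missed by structural imsets (Studený [16]). In Example 3.4, take the standard Vámos-type polymatroid with value 2 on singletons, 3 on pairs other than $ab$, and 4 on all remaining nonempty sets. It satisfies the entropy equation of every antecedent and violates that of $I(d,w\mid\emptyset)$.

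## 6 Falsification Algorithm

By Theorem 5.2, an arbitrary instance can be rejected as soon as the inclusion test fails for one choice of $w$. This rejects strictly more instances than the lattice-exclusion criterion of [12], and the test stays in the same complexity class.

**Proposition 6.1.** *Deciding $\mathcal C\vdash_wc$ is coNP-complete. It takes polynomial time if every antecedent mentions all variables except possibly $w$.*

*Proof.* Failure is certified by the set $U$ of Proposition 5.1 and, in case (c), the sets $U_j$. One $U_j$ for each $t\notin U$ is enough. Hardness holds already when $w$ does not occur [13].

For the second claim, fix $a\in T$ and consider sets $U$ omitting $a$. Take an antecedent of type 0 or 1, so that $ABC=T$. If $a\in C$, then $U$ is outside its semi-lattice. Otherwise, say $a\in A$, this happens exactly when $C\subseteq U\Rightarrow B\subseteq U$. For type 2 the condition is $C\subseteq U\Rightarrow A\subseteq U$. Forward chaining therefore finds the least superset of a given set that omits $a$ and avoids prescribed families $\mathcal L_j$, or shows that none exists.

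The least member of $\mathcal M$ containing $U$ consists of those $r$ for which no superset of $U$ omits $r$ and avoids $\mathcal L_0\cup\mathcal L_2$. It can thus be computed too. Alternating this operation with forward chaining handles the family $\mathcal M-\mathcal L_1$.

This covers the families used in cases (a), (b) and (c). For each relevant family and each $a$ in the first argument of $c$, compute the least member that contains the set $C$ of $c$ and omits $a$. The test fails exactly when one of these members lies in $\mathcal L(c)$. □

## 7 Two Exempted Variables: Undecidability

We now show that Theorem 5.2(3) has no counterpart for two variables.

**Theorem 7.1.** *The implication problem for $\{w_1,w_2\}$-stable antecedents is undecidable, and no effective inference system is sound and complete for it. This holds even if $\mathcal C$ is the union of*

- *a set that contains all extensions of its members,*
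- *the extensions of a single statement by sets omitting $w_1$, and*
- *the extensions of a single statement by sets omitting $w_2$.*

We first allow *functional dependencies* $A\to v$, meaning that $v$ is almost surely a function of $A$. They are removed in Section 7.4.

### 7.1 From Groups to Constraints

We use the following theorem of Slobodskoi [15], in the form of [8, Theorem 2.10]. Given a finite group presentation and a word $z_0$, it is undecidable whether every homomorphism to a finite group sends $z_0$ to the identity.

Add a free generator $a$ and let $z=az_0a^{-1}z_0^{-1}$. By naming prefixes of words and their inverses, we obtain a finite set $\Gamma$ of generators, with distinct symbols $1,z\in\Gamma$, such that all relations have the form $ts=r$ with $r,s,t\in\Gamma$. For each $s$ we include the relations $1s=s1=s$ and, for some $\bar s\in\Gamma$, the relations $s\bar s=\bar ss=1$. A *solution* is a map from $\Gamma$ to a group that respects the relations.

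**Lemma 7.2.** *Exactly one of the following holds, and it is undecidable which.*

*(T) Every solution $\phi$ in a finite group has $\phi(z)=\phi(1)$.*

*(N) There are a finite vector space $V\ne0$ and a solution $\pi$ in $GL(V)$ such that $\pi(z)-\mathrm{id}$ is invertible.*

*Proof.* The two cases exclude each other. If $z_0$ is trivial in all finite quotients, then (T) holds. Otherwise let $z_0$ be nontrivial in a finite quotient, and take the regular representation of that quotient over a sufficiently large finite field. Then $z_0$ permutes the basis without fixed points. Send $a$ to a diagonal matrix with distinct nonzero entries. The image of $z$ is diagonal with no diagonal entry equal to 1, so (N) holds. □

As in the Dowling-type encoding of [8], generators will be represented by maps between three objects. Here the objects are cycles, and a fourth cycle starts the computation.

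**The graph.** Take disjoint oriented cycles $Z_0,Z_1,Z_2,Z_3$, each of length $6(3|\Gamma|+1)$. Mark three equally spaced *corners* on each of $Z_1,Z_2,Z_3$, and two antipodal corners $\alpha,\omega$ on $Z_0$. The arcs between consecutive corners are *sides*.

An *arrow* is a triple $(s,i,j)$ with $s\in\Gamma$, $i\in\{0,1,2,3\}$, $j\in\{1,2,3\}$ and $i\ne j$. For each arrow $(s,i,j)$ and each corner $y$ of $Z_j$, choose an antipodal pair $x,x'$ of non-corners of $Z_i$. Use no pair twice, which the length of the cycles permits. Add the edges $xy$ and $x'y$, called *spokes* of the arrow. The path $x,y,x'$ is a *bridge* with *ends* $x,x'$. Sides and bridges are called *segments*.

**Definition 7.3.** A nonempty connected subgraph $Q$ is *admissible* if

1. its intersection with each side is empty or a path;
2. it contains every bridge whose two ends it contains; and
3. its spokes belong to a single arrow, or to three arrows $(s,i,j)$, $(t,j,l)$, $(r,i,l)$ for a relation $ts=r$.

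A single vertex counts as a path. Every subpath of a segment is admissible, except the two sides of $Z_0$ themselves.

**The constraints.** The variables are the admissible subgraphs, whose set we now call $T$, together with the two sides $w_1,w_2$ of $Z_0$. Let $\mathcal D$ consist of the following constraints, where $Q,Q',R$ range over $T$.

(D1) $Q\to Q'$ whenever $Q$ is a subgraph of $Q'$ or a single vertex.

(D2) $\{Q,Q'\}\to R$ whenever $R=Q\cap Q'$.

(D3) Fix a corner $y_0$ of $Z_3$. The ends of its bridges for $(1,0,3)$ and $(z,0,3)$ alternate around $Z_0$. For $x\in\{\alpha,\omega\}$, leave $x$ in either direction, proceed to the first of these four ends, and follow the spoke to $y_0$. This gives admissible paths $Q_x^1$ and $Q_x^z$, labelled by the spoke used. We require that these two variables determine the one-vertex variable $y_0$.

(D4) For a segment $\Sigma$ with vertices $x_0,\dots,x_n$, let $\Sigma_{k,l}$ be its subpath from $x_k$ to $x_l$. For $0<k<n$ we require the following statement about three single variables:
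$$I(\Sigma_{k-1,k},\ \Sigma_{k,n}\mid\Sigma_{k-1,n}).$$

### 7.2 A Counter-Model in Case (N)

Exactly two statements in (D4) mention $w_1$ or $w_2$, one conditioned on each. An extension of a statement in (D4) is *permitted* unless it adds $w_2$ to the statement conditioned on $w_1$, or $w_1$ to the statement conditioned on $w_2$.

**Lemma 7.4.** *In case (N), some measure satisfies $\mathcal D$ and all permitted extensions, and violates $I(\alpha,\omega\mid w_1w_2)$.*

*Proof.* Consider the space of vectors $\xi=(\xi_x)$ with one coordinate in $V$ for each vertex. Give cycle edges the gain $\mathrm{id}$. Give a spoke of $(s,i,j)$, directed towards its corner, the gain $\pi(s)$. The *edge space* of an edge from $x$ to $y$ with gain $\gamma$ consists of the vectors supported on $\{x,y\}$ with $\gamma\xi_x+\xi_y=0$.

For a variable $Q$, let $N_Q$ be the sum of its edge spaces. Choose $\xi$ uniformly at random and let $Q$ take the value $\xi+N_Q$. For a set $A$ of variables put $N_A=\bigcap_{Q\in A}N_Q$. Entropies are proportional to codimensions. Hence $A\to Q$ holds exactly when $N_A\subseteq N_Q$, and $I(A,B\mid C)$ holds exactly when
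$$N_C=(N_C\cap N_A)+(N_C\cap N_B).\tag{1}$$

For each variable $Q$ there are $g_x\in GL(V)$ with $g_y\gamma=g_x$ along every edge of $Q$. If its spokes come from $(s,i,j)$, $(t,j,l)$ and $(r,i,l)$, take $\pi(r)$ on $Z_i$, $\pi(t)$ on $Z_j$ and $\mathrm{id}$ on $Z_l$. For a single arrow $(s,i,j)$, take $\pi(s)$ on $Z_i$ and $\mathrm{id}$ on $Z_j$. Without spokes, take $\mathrm{id}$. Counting dimensions along a spanning tree gives
$$N_Q=\Big\{\xi\text{ supported on }Q:\ \sum_xg_x\xi_x=0\Big\}.$$
The same $g_x$ serve for every connected subgraph of $Q$. Consequently,
$$N_Q\cap N_{Q'}=N_{Q\cap Q'}\quad\text{whenever }Q\cap Q'\text{ is connected or empty.}\tag{2}$$

A single vertex has $N_Q=0$, so (D1) holds, and (2) gives (D2). A vector in $N_{Q_x^1}\cap N_{Q_x^z}$ is supported on $\{x,y_0\}$ and satisfies $\xi_x=-\xi_{y_0}=\pi(z)\xi_x$. It is zero by (N), which gives (D3).

For (D4), let $\Pi=\Sigma_{k-1,n}$. Since $\Pi$ is a path, $N_\Pi$ is the direct sum of its edge spaces. Call a subspace of $N_\Pi$ *split* if it is the sum of its intersections with these edge spaces. We claim that $N_\Pi\cap N_Q$ is split for every variable $Q$, unless $\{\Pi,Q\}=\{w_1,w_2\}$.

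- If $\Pi$ lies in a side, then $\Pi\cap Q$ is empty or a path, apart from the excluded case. So (2) applies.
- If $\Pi$ is a bridge, then $Q$ contains $\Pi$ or misses one of its ends. In the first case the intersection is $N_\Pi$. In the second it lies in a single edge space.

Intersections of split subspaces are split. Thus, for a permitted extension by $D$, the space $N_\Pi\cap N_D$ is split, and (1) holds for the extended statement.

Finally, $N_{w_1}\cap N_{w_2}$ contains every vector supported on $\{\alpha,\omega\}$ with $\xi_\alpha+\xi_\omega=0$. So $w_1w_2$ does not determine $\xi$. The one-vertex variables $\alpha$ and $\omega$ both equal $\xi$, and are therefore dependent given $w_1w_2$. □

### 7.3 The Implication in Case (T)

Fix any measure satisfying $\mathcal D$. A *tuple* is a point in the support of its marginal on $T$. A *trace* along a walk in the graph assigns a tuple to each position of the walk, so that consecutive tuples agree on the variable given by the edge between them. We use three facts.

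(F1) If the walk lies in an admissible $Q$, all tuples of the trace agree on $Q$. This follows from (D1).

(F2) Tuples that agree on admissible $Q$ and $Q'$ agree on $Q\cap Q'$ when that is admissible. If it is a single vertex, the tuples are equal. This follows from (D2) and (D1).

(F3) Tuples $\mathbf u_0,\mathbf u_n$ that agree on a segment $\Sigma$ are joined by exactly one trace along $\Sigma$.

To prove (F3), suppose that $\mathbf u_{k-1}$ agrees with $\mathbf u_n$ on $\Sigma_{k-1,n}$. By (D4), some tuple $\mathbf u_k$ agrees with $\mathbf u_{k-1}$ on $\Sigma_{k-1,k}$ and with $\mathbf u_n$ on $\Sigma_{k,n}$. This builds a trace. In two such traces, the tuples at position $k$ agree on $\Sigma_{0,k}$ and on $\Sigma_{k,n}$, so they are equal by (F2). The same argument applies to $\Sigma=w_1$ or $w_2$, if we start from points of the full support and then restrict to $T$.

A *frame* on $Z_i$ is a map $F$ from its vertices to tuples that forms a closed trace around $Z_i$. A frame $F'$ on $Z_j$ is an *$s$-successor* of $F$ if $F(x)$ and $F'(y)$ agree on the variable $xy$, for every spoke $xy$ of $(s,i,j)$.

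**Lemma 7.5.** *For every arrow $(s,i,j)$, each frame on $Z_i$ has an $s$-successor on $Z_j$. If $f^s_{ij}$ is any map choosing such successors, then*
$$f^t_{jl}\circ f^s_{ij}=f^r_{il}\tag{3}$$
*whenever $ts=r$ is a relation and the three arrows exist.*

*Proof.* Let $F$ be a frame on $Z_i$ and let $x,y,x'$ be a bridge of $(s,i,j)$. Each of the two semicircles from $x$ to $x'$ forms an admissible subgraph together with the bridge. These subgraphs intersect in the bridge. By (F1) and (F2), $F(x)$ and $F(x')$ agree on the bridge, and (F3) supplies a middle tuple $F'(y)$. This defines $F'$ on the corners of $Z_j$.

Let $y,\tilde y$ be two corners. The ends of their bridges alternate around $Z_i$. So there are two disjoint arcs, each shorter than a semicircle, that join an end of one bridge to an end of the other. Each arc, with the two adjacent spokes and the side from $y$ to $\tilde y$, forms an admissible subgraph. These subgraphs intersect in that side. Hence $F'(y)$ and $F'(\tilde y)$ agree on the side, and (F3) fills it in. Doing this for the three sides gives a successor.

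For (3), put $F'=f^s_{ij}(F)$, $G=f^r_{il}(F)$ and $G'=f^t_{jl}(F')$. Let $y$ be a corner of $Z_l$. Let $x_1,x_2\in Z_i$ be the ends of its bridge for $(r,i,l)$, and let $v_1,v_2\in Z_j$ be the ends of its bridge for $(t,j,l)$.

For $k=1,2$, let $u_k$ be the first corner after $v_k$ on $Z_j$. Let $e_k$ be the first vertex after $x_k$ on $Z_i$ that is an end of the bridge of $u_k$ for $(s,i,j)$. The arcs from $v_k$ to $u_k$ and from $x_k$ to $e_k$ are shorter than semicircles. Using these arcs, form the closed walks
$$y,\ x_k,\dots,e_k,\ u_k,\dots,v_k,\ y\qquad(k=1,2).$$
Their underlying subgraphs are admissible. They meet only in $y$, because $x_1,x_2$ are antipodal and so are $v_1,v_2$. Each walk carries a trace from $G(y)$, through $F$ and $F'$, to $G'(y)$. By (F1) and (F2), $G(y)=G'(y)$. The frames thus coincide on all corners, and uniqueness in (F3) gives $G=G'$. □

**Lemma 7.6.** *In case (T), every measure satisfying $\mathcal D$ satisfies $w_1w_2\to Q$ for all $Q\in T$.*

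*Proof.* Take two points of the support that agree on $w_1$ and $w_2$. By (F3), applied to both sides of $Z_0$, their restrictions to $T$ are $F(\alpha)$ and $F(\omega)$ for some frame $F$ on $Z_0$. We must show that $F(\alpha)=F(\omega)$.

Define maps $\phi(s)=f^1_{21}f^s_{12}$ on the finite set of frames on $Z_1$. By (3),
$$\phi(s)=f^1_{31}f^1_{23}f^s_{12}=f^1_{31}f^s_{13},$$
and, for each relation $ts=r$,
$$f^t_{13}\,\phi(s)=f^t_{13}f^1_{21}f^s_{12}=f^t_{23}f^s_{12}=f^r_{13}.\tag{4}$$
Composing (4) with $f^1_{31}$ gives $\phi(t)\phi(s)=\phi(r)$. Since the relations include identity and inverse laws, the $\phi(s)$ generate a finite group with identity $\phi(1)$. By (T), $\phi(z)=\phi(1)$. Equation (4) with $t=1$ then gives $f^z_{13}=f^1_{13}$. Hence
$$f^z_{03}=f^z_{13}f^1_{01}=f^1_{13}f^1_{01}=f^1_{03}.$$

So one frame $G$ on $Z_3$ is both a $z$-successor and a $1$-successor of $F$. For $x\in\{\alpha,\omega\}$, the tuples $F(x)$ and $G(y_0)$ agree on $Q_x^1$ and $Q_x^z$ by (F1). They are equal by (D3) and (D1). Therefore $F(\alpha)=G(y_0)=F(\omega)$. □

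### 7.4 Removing the Functional Dependencies

We duplicate variables, a device used for this purpose by Herrmann [5] and Li [9]. It matters here that $w_1$ and $w_2$ are not duplicated and that the auxiliary statements are saturated.

*Proof of Theorem 7.1.* Replace each $v\in T$ by a pair $\hat v=\{v',v''\}$, put $\hat w_i=\{w_i\}$, and extend the notation to sets. Let $S$ be the resulting set of variables. Let $\mathcal C$ consist of

(C1) $I(v',S-\hat v\mid v'')$ and $I(v'',S-\hat v\mid v')$, for each $v\in T$;

(C2) $I(v',S-\hat A-v'\mid\hat A)$, for each $A\to v$ in $\mathcal D$ with $v\notin A$;

(C3) $I(\hat a,\hat b\mid\hat d)$ and its permitted extensions, for each $I(a,b\mid d)$ in (D4).

Let $c=I(\alpha',\omega'\mid w_1w_2)$. The instance is computable from the presentation. Since (C1) and (C2) are saturated, it has the form stated in the theorem.

In case (N), take the measure of Lemma 7.4 and set $v'=v''=v$. It satisfies $\mathcal C$ and violates $c$.

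In case (T), let $P$ satisfy $\mathcal C$. For $v\in T$, join a value of $v'$ to a value of $v''$ if they occur together with positive probability. Let $g_v$ be the connected component of this bipartite graph that contains the observed values. It is a function of $v'$ and also of $v''$. Put $g_{w_i}=w_i$.

By (C1), the conditional law of $S-\hat v$ given $\hat v$ is constant on each component. Hence
$$\hat v\text{ is independent of }S-\hat v\text{ given }g_v.\tag{5}$$
By the chain rule, the blocks $\hat v$ are then independent given the family $g$ of all the $g_v$, and the law of $\hat v$ depends only on $g_v$. Consequently, for every set $A$ of original variables, $g$ has the same conditional law given $\hat A$ as given $g_A$.

It follows from (C3) that $g$ satisfies (D4). For a dependency $A\to v$, (C2) makes $v'$ and $v''$ independent given $\hat A$. Their common function $g_v$ is thus determined by $\hat A$, and so by $g_A$. Hence $g$ satisfies $\mathcal D$. By Lemma 7.6, $g_\alpha$ is a function of $w_1w_2$, and (5) with $v=\alpha$ gives $c$.

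So $\mathcal C\models c$ holds exactly in case (T), which is undecidable by Lemma 7.2. Non-implication is recursively enumerable, since for fixed domain sizes it is an existential sentence over the reals (Abo Khamis et al. [1]). An effective sound and complete system would enumerate the valid instances as well, and so would decide the problem. □

## 8 Conclusion and Future Work

Implication from $W$-stable antecedents has a finite sound and complete inference system when $|W|\le1$, and no effective one when $|W|\ge2$. For one exempted variable, the system is equivalent to a lattice criterion that also sharpens falsification for arbitrary antecedents. We have not measured how often the sharper criterion succeeds in practice. It would also be useful to know which restrictions on the interaction of several exempted variables restore decidability. A natural case to examine is the one in which they are always observed in a fixed order.
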